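# The Price of Tukey's Median: Robust Location Estimation at Every Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Huber's $\epsilon$-contamination model, Tukey's median estimates the center of a symmetric distribution in $\mathbb R^p$ at the rate $\sqrt{p/n}+\epsilon$, without moments and without knowing the shape of the distribution. We ask how much of this guarantee survives when the running time is limited to $n^{O(D)}$. For every $1\le D\le p$, we construct an estimator that attains
$$\sqrt{\frac pn}+\inf_{k\ge1}\ \epsilon^{1-\frac1{2k}}\left(1\vee\frac{p^k}{nD^{k-1}}\right)^{\frac1{4k}}$$
over all centrally symmetric distributions of bounded scale. We also prove a lower bound against polynomials of degree $D$, and the two bounds match up to a power of $\log(1/\epsilon)$. The rate interpolates between spectral filtering and Tukey's median. It rests on a new certificate for Gaussian matrices, and on a reduction that turns any convex Gaussian certificate into an estimator for arbitrary symmetric data.

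## 1 Introduction

Suppose that we observe i.i.d. data
$$X_1,\dots,X_n\sim(1-\epsilon)P_\theta+\epsilon Q,\tag{1}$$
where $P_\theta$ is symmetric about an unknown $\theta\in\mathbb R^p$ and $Q$ is arbitrary. For Gaussian $P_\theta$, the minimax $\ell_2$ error is of order $\sqrt{p/n}+\epsilon$, and Tukey's median attains it [CGR18]. It keeps this rate for every centrally symmetric distribution with enough mass near its center [ZJS20]. The known algorithms for computing it take time exponential in $p$.

Gao, Liu, Yao and Zhu [GLYZ19] set out to make such estimators computable without giving up their adaptivity to unknown scatter, tails and contamination level. They showed that a generative adversarial net (GAN) with one hidden layer attains the rate of Tukey's median for elliptical distributions. They also observed that enlarging the generator class has no statistical cost. Their theorems concern global solutions of a nonconvex game, so the computational cost of this adaptivity was left open.

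Several parts of the answer are known. With known covariance, a Gaussian mean can be estimated to error $O(\epsilon)$ in almost linear time [DKPP23]. With only bounded covariance, filtering gives error $O(\sqrt\epsilon)$ [DKK+17]. Given enough samples, sum-of-squares methods give error $O_k(\epsilon^{1-1/(2k)})$ under certifiably bounded moments [HL18, KSS18], for sub-Gaussian distributions [DHPT24a], and for elliptical distributions of large enough effective rank [NST23]. For Gaussians with unknown covariance, [DHPT24b] improves on $\sqrt\epsilon$ with slightly more than $\epsilon^2p^2$ samples. Statistical query lower bounds for some of these regimes appear in [DKS19, DKK+22].

This paper determines the rate as a joint function of sample size, dimension, contamination and running time. It makes three contributions.

1. We identify the rate at running time $n^{O(D)}$ over all centrally symmetric distributions of bounded scale (Theorems 2.1 and 2.2). It obeys a scaling law: the extra time has the same effect as dividing both $n$ and $p$ by $D$.
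2. We certify, in time $n^{O(D)}$ and at this rate, that no small set of rows of a Gaussian matrix points in a common direction (Theorem 3.1). Already for $D=1$, this removes the polynomial loss in the sample size required by the main theorem of [DHPT24b].
3. We learn a discriminator that maps symmetric data, outliers included, to vectors that pass any given convex Gaussian certificate (Proposition 4.1).

One consequence concerns the estimator of [GLYZ19] with unknown scatter. At the sample size $n=p/\epsilon^2$, its guarantee requires degree of order $p$, which corresponds to exponential time (Section 5).

Our proofs borrow several ideas. Symmetric tensor powers were used to trade time against signal strength in [BGL17, WEM19, Has20], and [GHR24] gives such a tradeoff for random subspaces. Our matrix bound combines the moment comparison of [BvH16] with an operator Cauchy–Schwarz argument in the style of [Buc01]. Convexity was used in [DHPT24a] to pass from Gaussian to sub-Gaussian data. Our discriminator uses random playout [RSS12], matrix multiplicative weights [AK16], and linear optimization over a convex set of large Gaussian measure, as in discrepancy theory [ES18]. The lower bounds use the hidden direction construction of [DKS17] and the low-degree calculation of [MW21].

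Section 2 states the main results. Section 3 gives the certificate and Section 4 the estimator. Section 5 treats elliptical distributions, Section 6 discusses limitations, and Section 7 contains the proofs.

Throughout, $c$ and $C$ are positive universal constants, and $a\lesssim b$ means $a\le Cb$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x^TMx$. A density matrix is a positive semi-definite matrix of trace one. The letter $G$ denotes a standard Gaussian scalar or vector, and $\mathbf G$ a standard Gaussian matrix. We set
$$\bar n=n/D,\qquad \bar p=p/D,\qquad \kappa=\log(1/\epsilon).$$
Running times count arithmetic operations and Gaussian draws, up to a polynomial factor in the bit length of the data.

## 2 The Rate at a Given Running Time

Let $\mathcal P(\rho)$ be the class of distributions $P_\theta$ under which $X-\theta$ and $\theta-X$ have the same law and
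$$\mathbb P\left(|u^T(X-\theta)|\le\rho\right)\ge1/2\quad\text{for all unit vectors }u.$$
No moment, density or independence condition is imposed. For an integer $1\le D\le p$, define
$$\mathcal R_D=\sqrt{\frac pn}+\epsilon L_*,\qquad L_*=\inf_{k\ge1}L_k,\qquad L_k=\epsilon^{-\frac1{2k}}\vee\bar p^{\frac14}(\bar n\epsilon^2)^{-\frac1{4k}}.\tag{2}$$
This is the rate in the abstract. Letting $k\to\infty$ shows that $1\le L_*\le\bar p^{1/4}$.

### 2.1 Upper Bound

**Theorem 2.1.** *Let $\delta\in(0,1/2)$ and $n\ge Cp\log^4(n/\delta)$. There is a randomized estimator $\hat\theta$, which depends on $(\rho,D)$ but not on $\epsilon$ and runs in time $n^{O(D)}$, with the following property. Under (1), for all $0<\epsilon\le c$, all $P_\theta\in\mathcal P(\rho)$ and all $Q$,*
$$\|\hat\theta-\theta\|\le C\rho\left(\kappa^5\,\mathcal R_D+\sqrt{\frac{\log(1/\delta)}n}\right)$$
*with probability at least $1-\delta$.*

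The constant in the exponent of the running time is universal. In particular, it does not depend on the value of $k$ that is selected in (2).

### 2.2 Lower Bound

We use the low-degree framework, in which polynomials of degree $D$ stand for algorithms with running time $e^{\tilde O(D)}$ [KWB19]. Under the null hypothesis $H_0$, the data are i.i.d. $N(0,I_p)$. Under $H_1$, a unit vector $v$ is drawn uniformly, and the data are i.i.d. from $(1-\epsilon)P_{\mu v}+\epsilon Q_v$, where $P_{\mu v}$ has center $\mu v$. Any estimator with error below $\mu/2$ separates the two hypotheses. Define
$$\mathrm{Adv}_D=\sup\left\{\mathbb E_{H_1}f:\ \deg f\le D,\ \mathbb E_{H_0}f=0,\ \mathbb E_{H_0}f^2\le1\right\},$$
where $f$ is a polynomial in the whole sample.

**Theorem 2.2.** *Assume $n\ge p$, $\epsilon\le c$ and $n\epsilon^2\ge D$. There exist $\mu\ge c\kappa^{-1}\epsilon L_*$, distributions $P_{\mu v}\in\mathcal P(3)$, and contaminations $Q_v$ such that $\mathrm{Adv}_D\le1/100$.*

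If $n\epsilon^2<D$, then $\mathcal R_D\le2\sqrt{p/n}$. No estimator improves on the order $\sqrt{p/n}$, even for clean Gaussian data. Hence the lower bounds cover all of $\mathcal R_D$.

At $D=p$ we have $\mathcal R_D=\sqrt{p/n}+\epsilon$, the rate of Tukey's median. For smaller $D$, the term $\epsilon L_*$ has plateaus at $\epsilon^{1/2},\epsilon^{3/4},\epsilon^{5/6},\dots$, joined by power laws. For example, take $n=p/\epsilon^2$, the sample size at which Tukey's median reaches error $O(\epsilon)$. For $k\ge2$, the rate equals $\epsilon^{1-1/(2k)}$, up to a factor of two, at $D=p\,\epsilon^{2/(k-1)}$.

## 3 Certificates for Gaussian Data

For a matrix $\mathbf Z$ with rows $z_1,\dots,z_n$, define the resilience (compare [SCV18])
$$\mathrm{Res}_\epsilon(\mathbf Z)=\max_{|S|\le\epsilon n}\ \max_{\|v\|=1}\ \sum_{i\in S}|v^Tz_i|.$$
A *certificate at level $\epsilon$* is a seminorm $\Phi$ on $\mathbb R^{n\times p}$ that is invariant under sign changes of rows and satisfies $\mathrm{Res}_\epsilon(\mathbf Z)\le\Phi(\mathbf Z)\le\sqrt n\|\mathbf Z\|_F$. The simplest one is $\Phi_0(\mathbf Z)=\sqrt{\epsilon n}\|\mathbf Z\|$. When $n\ge p$, it satisfies $\mathbb E\Phi_0(\mathbf G)\le2n\sqrt\epsilon$.

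**Theorem 3.1.** *Let $1\le D\le p\le n$ and $\epsilon\le1/4$. There is a certificate $\Phi$ at level $\epsilon$, computable to inverse polynomial accuracy in time $n^{O(D)}$, such that $\mathbb E\Phi(\mathbf G)\le C\kappa^3n\mathcal R_D$.*

The certificate is a semi-definite relaxation. Fix $k\ge2$ and put $B=kD$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $4$ in $\sigma\in\mathbb R^n$ and at most $2B+2$ in $v\in\mathbb R^p$, with the following properties:

- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}f^2\ge0$ whenever $f^2$ is in its domain;
- it vanishes on the multiples of $\|v\|^2-1$ and of each $\sigma_i^3-\sigma_i$ in its domain;
- $\tilde{\mathbb E}\sum_i\sigma_i^2\le\epsilon n$.

Define
$$\Phi(\mathbf Z)=\max_{\tilde{\mathbb E}}\ \tilde{\mathbb E}\sum_{i=1}^n\sigma_i\,v^Tz_i.\tag{3}$$
Point evaluations give $\Phi\ge\mathrm{Res}_\epsilon$, and Cauchy–Schwarz gives $\Phi\le\sqrt n\|\cdot\|_F$. The constraints are invariant under $\sigma_i\mapsto-\sigma_i$, so (3) is a certificate. The main estimate is the following.

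**Proposition 3.1.** *Let $k\ge2$ and $\bar p\ge8k$. Let $x_1,\dots,x_n$ be independent uniform unit vectors, and let $U=\max_{\tilde{\mathbb E}}\tilde{\mathbb E}\sum_i\sigma_i^2(v^Tx_i)^2$. Choose $r\in\{0,1\}$ so that $k+r$ is even, and put $y=\bar p^k/\bar n$ and $\xi=(y/\bar p)\log\bar p$. Then*
$$\frac{p\,\mathbb EU}{\epsilon n}\lesssim k^3+k\left(\frac{(1+\xi)(1+\sqrt y)}\epsilon\right)^{\frac1k}+k\left(\frac{(1+\xi\bar p^r)\,p}{n\epsilon^2}\right)^{\frac1{k+r}}+\frac{p\log\bar p}{\epsilon n}+\frac1\epsilon\left(\frac{2k}{\bar p}\right)^k.\tag{4}$$

The idea is as follows. Suppose we could list $e^{\tilde O(D)}$ small subsamples, one of which is enriched in the points correlated with $v$. It would then suffice to check the Gram matrix of each subsample. We replace such a list by non-commuting projections, one for each observation, acting on the tensor $v^{\otimes B}$. Lemma 7.1 shows that the union bound over subsamples remains valid for these projections.

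For $k=2$ and $n\ge p\log p$, (4) reads
$$\frac pn\,\mathbb EU\lesssim\sqrt\epsilon+\left(\frac{\epsilon^2p^2}{nD}\right)^{1/4}+\sqrt{\frac{p\log p}n}+\frac{D^2}{p^2}.$$
The quantity $pU/n$ bounds the squared $\epsilon$-sparse singular value of the matrix with columns $\sqrt{p/n}\,x_i$. Theorem 1.5 of [DHPT24b] certifies that this value is $o(1)$ in time $n^{O(1/a)}$ when $n\gg\epsilon^2p^{2+a}$, and it needs quasi-polynomial time to reach $n\gg\epsilon^2p^2$. Our bound reaches that threshold in a fixed polynomial time, and lowers it to $\epsilon^2p^2/D$ in time $n^{O(D)}$.

## 4 Robust Estimation via a Learned Discriminator

Take the generator class to be all distributions symmetric about $\eta$. Under each of them, every bounded odd feature of $X-\eta$ has mean zero. In the feature matching view of [GLYZ19], the problem is therefore to choose the feature. It must respond to a shift in every direction, and no small set of observations may be able to move its average.

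We learn the feature in one pass over a batch of size $m$. Let $\Psi$ be any seminorm on $\mathbb R^{m\times p}$ that is invariant under sign changes of rows and satisfies
$$\frac{\|\mathbf Z\|}{2\sqrt m}\le\Psi(\mathbf Z)\le m\|\mathbf Z\|_F,\qquad\mathbb E\Psi(\mathbf G)\le2.\tag{5}$$

**Algorithm 1.** *Input:* observations $X_1,\dots,X_m$, a point $\eta$, and a scale $\tau$.

For $i=1,\dots,m$:

1. Let $M_i$ be the density matrix proportional to $\exp\big(-\frac{c_0}p\sum_{l<i}A_l\big)$, where $c_0$ is a small constant.
2. Let $f_i(z)=\mathbb E\Psi(z_1,\dots,z_{i-1},z,36\Gamma_{i+1},\dots,36\Gamma_m)$, where the expectation is over independent standard Gaussian rows $\Gamma_l$. Let $\hat f_i$ be its Monte Carlo version from $m^C$ fresh draws.
3. Define the symmetric convex set
$$K_i=\left\{z:\ \|z\|_{M_i}\le6,\ \ \|z\|\le6\sqrt p,\ \ \hat f_i(z)\le72+(3i-1)/m\right\}.$$
Let $\psi_i:\mathbb R^p\to K_i$ be an odd map with $x^TM_i\psi_i(x)\ge\max_{z\in K_i}x^TM_iz-1/100$.
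4. Draw $G_i\sim N(0,I_p)$. Set $z_i=\psi_i\big((X_i-\eta)/\tau+G_i\big)$ and $A_i=(z_iG_i^T+G_iz_i^T)/2$.

*Return:* $\eta'=\eta+\tau\left(\sum_iz_iG_i^T\right)^{-1}\sum_iz_i$, or $\eta$ if the matrix is singular.

To evaluate $\psi_i(x)$, solve the convex program at $x$ and at $-x$ by the ellipsoid method, and take half the difference of the two solutions. The algorithm thus needs polynomially many evaluations of $\Psi$.

**Proposition 4.1.** *Assume $P_\theta\in\mathcal P(1)$, $\epsilon\le1/2$, $\delta\le1/2$, $\tau\ge\tau_0=1152$ and $m\ge Cp\log(p/\delta)$. Suppose $\Delta=(\theta-\eta)/\tau$ satisfies $\|\Delta\|\le1/48$. Then, with probability at least $1-\delta$, we have $\Psi(\mathbf Z)\le75$ and*
$$\frac{\|\eta'-\theta\|}\tau\lesssim\|\Delta\|^2+\sqrt{\frac{p+\log(1/\delta)}m}+\frac{\mathrm{Res}_{2\epsilon}(\mathbf Z)}m.$$

The bound on $\Psi(\mathbf Z)$ covers all rows, including the outliers, so no observation has to be removed. For Theorem 2.1 we use
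$$\Psi(\mathbf Z)=\frac{\|\mathbf Z\|}{2\sqrt m}+\sum_{j=2}^{\lceil\log_2m\rceil}\frac{\Phi_j(\mathbf Z)}{j^2\phi_j}.\tag{6}$$
Here $\Phi_j$ is the certificate of Theorem 3.1 for $m$ rows at level $2^{-j}$, and $\phi_j\ge1$ is the bound on $\mathbb E\Phi_j(\mathbf G)$ given there. This choice satisfies (5) and does not involve $\epsilon$.

## 5 Elliptical Distributions

For elliptical distributions of bounded scale, Theorem 2.1 applies directly. The next result shows that an unknown scatter matrix is already enough to make the problem hard.

**Theorem 5.1.** *Assume $\epsilon\le c$ and $n\epsilon^2\ge D$. There exist $\gamma\in[0,1/2]$, contaminations $Q_v$, and*
$$\mu\ge c\left(\sqrt\epsilon\wedge\epsilon^{3/4}\left(\frac{p^2}{nD}\right)^{1/8}\right)$$
*such that $\mathrm{Adv}_D\le1/100$ with $P_{\mu v}=N(\mu v,I_p-\gamma vv^T)$.*

When $p\le n\le p^2/D$, this bound is at least $c\epsilon L_*$. In that range, $\mathcal R_D$ is therefore also the rate for Gaussian and for elliptical distributions with unknown scatter.

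At $n=p/\epsilon^2$, the bound is $c\big(\sqrt\epsilon\wedge\epsilon(p/D)^{1/8}\big)$. This is much larger than $\epsilon$ when $\epsilon\to0$ and $D=o(p)$. The JS-GAN with unknown scatter has error $O(\epsilon)$ at this sample size [GLYZ19, Theorem 5.1], so it separates the two hypotheses. The low-degree prediction is that no training algorithm attains its guarantee for all $Q$ in time $\exp(p^{1-a})$, for any fixed $a>0$.

## 6 Discussions

**Scope of the results.** The upper bounds are unconditional. The lower bounds are theorems about polynomials, and they are only evidence about general algorithms. The low-degree prediction is known to fail for some problems [JV26]. Our estimator needs an upper bound on $\rho$, and its analysis uses the independence in (1). It is meant to identify the rate, and its polynomial overhead is large.

**Future projects.** We have not optimized the powers of $\log(1/\epsilon)$. For elliptical distributions with $nD>p^2$, a gap remains between Theorems 2.1 and 5.1. It would also be interesting to know whether the scaling law $(n,p)\mapsto(n/D,p/D)$ holds for regression depth and covariance matrix depth.

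## 7 Proofs

### 7.1 Some Auxiliary Lemmas

**Lemma 7.1.** *Let $C_1,\dots,C_n:\mathcal H\to\mathcal H'$ be linear maps between finite-dimensional Hilbert spaces, with $\|C_i\|\le1$. Let $m$ be a positive integer with $m\ge\|\sum_iC_i^*C_i\|\vee\log(n\dim\mathcal H)$. For independent $g_i\sim N(0,I_p)$,*
$$\mathbb E\Big\|\sum_{i\ne j}(g_i^Tg_j)\,e_ie_j^T\otimes C_j^*C_i\Big\|\lesssim\sqrt{pm}+m.$$

*Proof.* Let $(g_i')$ be an independent copy of $(g_i)$. The vectors $a_i=(g_i+g_i')/\sqrt2$ and $b_i=(g_i-g_i')/\sqrt2$ are independent standard Gaussians, and $\mathbb E[a_i^Tb_j\mid g]=g_i^Tg_j/2$ for $i\ne j$. Deleting the diagonal blocks of a matrix at most doubles its norm. By Jensen's inequality, the left side is therefore at most $4\mathbb E\|W\|$, where
$$W=\sum_{i,j}(a_i^Tb_j)\,e_ie_j^T\otimes C_j^*C_i.$$
With $i_{m+1}=i_1$, we have
$$\mathrm{tr}(WW^*)^m=\sum_{i_1,\dots,i_m}\ \sum_{j_1,\dots,j_m}\ \prod_{l=1}^m(a_{i_l}^Tb_{j_l})(a_{i_{l+1}}^Tb_{j_l})\ \ \mathrm{tr}\prod_{l=1}^mC_{j_l}^*C_{i_l}C_{i_{l+1}}^*C_{j_l}.$$

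Apply Wick's formula to the scalar product. Each choice of a pairing of the $a$'s and a pairing of the $b$'s contributes a power of $p$ that depends only on the pairings. It also partitions the indices $i_l,j_l$ into classes, say $w$ of them, and forces equality within each class. Different classes are summed independently over $[n]$. We claim that the resulting sum of traces has absolute value at most $n\,m^{w-1}\dim\mathcal H$.

Fix the value of the class containing $i_1$, at the cost of a factor $n$. Its factors are then contractions. In every other class, the leftmost factor in the operator product is starred and the rightmost is not. Give each such class an auxiliary tensor factor $\mathbb C^n$, and make the following replacements:

- its rightmost factor becomes $\sum_ie_i\otimes C_i$, of norm at most $\sqrt m$;
- each intermediate factor becomes $\sum_ie_ie_i^T\otimes C_i$ or its adjoint, of norm at most $1$;
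- its leftmost factor becomes $\sum_ie_i^T\otimes C_i^*$, of norm at most $\sqrt m$.

Each replacement acts as the identity on the other auxiliary factors. The new product equals the sum of the operator products over these $w-1$ classes, and it has norm at most $m^{w-1}$. This proves the claim.

In the scalar case with $n=m$ and all $C_i=1$, the same sum equals $m^w$. Comparing term by term gives
$$\mathbb E\,\mathrm{tr}(WW^*)^m\le\frac{n\dim\mathcal H}m\,\mathbb E\,\mathrm{tr}(W_0W_0^T)^m\le n\dim\mathcal H\cdot\mathbb E\|W_0\|^{2m},$$
where $W_0=\mathbf G_1\mathbf G_2^T$ with independent $m\times p$ Gaussian matrices. The matrix $W_0$ has the law of $\mathbf G_3(\mathbf G_2\mathbf G_2^T)^{1/2}$, with $\mathbf G_3$ an independent $m\times m$ Gaussian matrix. Hence $(\mathbb E\|W_0\|^{2m})^{1/(2m)}\lesssim\sqrt m(\sqrt m+\sqrt p)$. Since $n\dim\mathcal H\le e^m$, the lemma follows. $\square$

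The next two lemmas are in the setting of Proposition 3.1, with $q=k-1$. Given a unit vector $x$, complete it to a uniformly random orthonormal triple $(x,g,g')$, and put
$$x'=\frac{x+g}{\sqrt2},\qquad\zeta=\frac{x-g}2+\frac{\mathrm i\,g'}{\sqrt2}\in\mathbb C^p.$$
Then $\|\zeta\|=1$ and $\zeta^T\zeta=0$.

Let $\mathcal H$ be the space of symmetric tensors in $(\mathbb C^p)^{\otimes B}$. Let $\Pi=\bar\zeta\zeta^T$, a rank-one orthogonal projection, and let $\mathsf N$ be the sum of the $B$ operators that apply $\Pi$ to a single tensor factor. For $j\le k$, define on $\mathcal H$
$$C^{(j)}=\binom Bj^{1/2}(\zeta^T)^{\otimes j}\otimes(I-\Pi)^{\otimes(B-j)}.$$
By the symmetry of the tensors in $\mathcal H$, the operator $C^{(j)*}C^{(j)}$ is the spectral projection $\mathbb I\{\mathsf N=j\}$. For a real unit vector $v$, write $T=\zeta^Tv$. Then
$$\|C^{(j)}v^{\otimes B}\|^2=\binom Bj|T|^{2j}(1-|T|^2)^{B-j}.\tag{7}$$
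More generally, the spectral measure of $\mathsf N$ at $v^{\otimes B}$ is $\mathrm{Binomial}(B,|T|^2)$. We carry out this construction independently for each $x_i$, and add a subscript $i$.

**Lemma 7.2.** *Let $\beta=2k/\bar p$, $\ell=2B\log\bar p$ and $m_j=n\beta^j+\ell$. Let*
$$A=\sum_{i\ne l}(x_i'^Tx_l')\,e_ie_l^T\otimes C_l^{(q)*}C_i^{(q)}.$$
*Then, for $1\le j\le k$,*
$$\mathbb E\Big\|\sum_i\mathbb I\{\mathsf N_i=j\}\Big\|\lesssim m_j,\qquad\mathbb E\Big\|\sum_i(\mathsf N_i-k)_+\Big\|\lesssim m_{k+1},\qquad\mathbb E\|A\|\lesssim\sqrt{\frac{m_q}p}+\frac{m_q}p.$$

*Proof.* Since $\zeta^T\zeta=0$, the tensor $\bar\zeta^{\otimes j}$ is symmetric and traceless. Such tensors form an irreducible representation of the orthogonal group, of dimension at least $\binom{p+j-2}j\ge(p-1)^j/j!$. By Schur's lemma, $\|\mathbb E\Pi^{\otimes j}\|\le j!/(p-1)^j$. The operator $\binom{\mathsf N}j$ is a sum of $\binom Bj$ copies of $\Pi^{\otimes j}$, so $\|\mathbb E\binom{\mathsf N}j\|\le\beta^j$ for every $j\ge1$.

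For i.i.d. positive semi-definite operators $Y_i$ on $\mathcal H$, the Golden–Thompson argument of [AW02] gives
$$\mathbb E\Big\|\sum_iY_i\Big\|\le\log_2\dim\mathcal H+n\log_2\|\mathbb E2^{Y_1}\|.$$
We have $\log\dim\mathcal H\le\ell$ and $\beta\le1/4$. The first two bounds follow from
$$2^{\mathbb I\{\mathsf N=j\}}\preceq I+\binom{\mathsf N}j,\qquad2^{(\mathsf N-k)_+}\preceq I+\sum_{j>k}\binom{\mathsf N}j.$$

For the third bound, condition on all the $\zeta_i$. Then $x_i'$ is uniform on the unit sphere of a subspace of dimension $p-2$. Realize it as the normalized projection of a standard Gaussian vector $G_i$ onto that subspace. Then $\mathbb E[G_i\mid x_i']=c_px_i'$ with $c_p\ge\sqrt p/2$. By Jensen's inequality, replacing each $x_i'$ by $G_i/c_p$ can only increase $\mathbb E\|A\|$.

Now apply Lemma 7.1 and average over the $\zeta_i$, using the first bound and the concavity of the square root. The logarithmic term is absorbed because $\log n\le n\beta^q+q\log(1/\beta)\le m_q$. $\square$

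Put $j=k+r$. For unit vectors $v$ and $x$, and $t=v^Tx$, define
$$F(t)=\mathbb E\left[(v^Tx')\,(\mathrm{Re}\,T)^r\,\mathrm{Re}(T^q)\,(1-|T|^2)^{B-q}\,\Big|\,x\right],$$
$$H(t)=\mathbb E\left[\langle v^{\otimes B},(\mathsf N-k)_+v^{\otimes B}\rangle\,\Big|\,x\right].$$
The right sides are even polynomials in $v$, invariant under orthogonal maps that fix $x$. Modulo $\|v\|^2=1$, they are therefore even polynomials in $t$ of degree at most $2B+2$.

**Lemma 7.3.** *There are universal constants $C,K\ge1$ such that, with $\lambda_0=Ck^{3/2}/\sqrt p$, for all $\lambda\ge K\lambda_0$ and $t\in[-1,1]$,*
$$t^2\le2\lambda^2+K^j\lambda^{2-j}F(t)+8H(t)/B.$$

*Proof.* We may take $t\ge0$. Let $\nu=((v^Tg)^2+(v^Tg')^2)^{1/2}$. It satisfies $\mathbb P(\nu>a)\le e^{-pa^2/4}$.

On the event $\nu\le t/(4k)$, we have
$$v^Tx'\ge t/2,\qquad\mathrm{Re}\,T\ge3t/8,\qquad|\arg T|\le1/(2k),\qquad|T|^2\le t^2/2.$$
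The integrand of $F$ is then at least $(t/3)^je^{-Bt^2}$. This event has probability at least $1/2$ when $t\ge\lambda_0$.

Off this event, the integrand has absolute value at most $(t+\nu)^j\le(5k\nu)^j$. For large $C$, we have $\mathbb E(5k\nu)^j\le\lambda_0^j$. Hence
$$F(t)+\lambda_0^j\ge\tfrac12(t/3)^je^{-Bt^2}\,\mathbb I\{t\ge\lambda_0\}\ge0.$$
With $K=6e^8$, it follows that $t^2\le\lambda^{2-j}t^j\le K^j\lambda^{2-j}(F(t)+\lambda_0^j)$ whenever $t\ge\lambda$ and $Bt^2\le8k$.

Since $\mathbb E|T|^2\ge t^2/4$, Jensen's inequality gives $H(t)\ge(Bt^2/4-k)_+$. So $t^2\le8H(t)/B$ whenever $Bt^2\ge8k$. In the remaining case, $t^2\le\lambda^2$. Add the three nonnegative bounds and use $K\lambda_0\le\lambda$. $\square$

The next lemma shows that the discriminator responds to shifts.

**Lemma 7.4.** *Let $M$ be a density matrix.*

*(i) If $X\sim P_\theta\in\mathcal P(1)$, then $\mathbb P(\|X-\theta\|_M\le24)\ge1/4$.*

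*(ii) Let $K\subset\{\|z\|_M\le6\}$ be compact, convex and symmetric, with $\mathbb P(G\in K)\ge11/12$. Put $\varphi(x)=\max_{z\in K}x^TMz$, and let $\psi:\mathbb R^p\to K$ satisfy $x^TM\psi(x)\ge\varphi(x)-1/100$. Then, for every $x$,*
$$\mathbb E\,G^TM\psi(x+G)\ge\left(1/2-6\|x\|_M\right)_+-1/100.$$

*Proof.* For (i), let $V\sim N(0,M)$ be independent of $X$. Then
$$\tfrac12\le\mathbb P\left(|V^T(X-\theta)|\le\|V\|\right)\le\mathbb P(\|V\|>3)+\mathbb P\left(|V^T(X-\theta)|\le3\right).$$
The right side is at most $\frac19+\frac3{24}+\mathbb P(\|X-\theta\|_M\le24)$, which gives (i).

For (ii), we have $G^TM\psi(x+G)\ge\varphi(x+G)-\varphi(x)-1/100$. Since $\varphi$ is convex and even, $\mathbb E\varphi(x+G)\ge\varphi(x)\vee\mathbb E\varphi(G)$. Also, $\varphi(x)\le6\|x\|_M$. Finally, $\mathbb E\|G\|_M^4\le3$ gives
$$\mathbb E\varphi(G)\ge\mathbb E\|G\|_M^2\mathbb I\{G\in K\}\ge1-\sqrt{3/12}=1/2.\qquad\square$$

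For the lower bounds, let $h_j(x)=\mathbb E(x+\mathrm iG)^j/\sqrt{j!}$ be the orthonormal Hermite polynomials. They satisfy $|h_j(x)|\le(\sqrt e(1+|x|))^j$. For a law $\mathcal A$ on $\mathbb R$, put $a_j=\int h_j\,d\mathcal A$. Under $H_1$, the observations will have law $\mathcal A$ along $v$ and an independent standard Gaussian component in $v^\perp$.

**Lemma 7.5.** *Suppose $n\epsilon^2\ge D$ and $\epsilon^2L^{4k}\bar n\le\bar p^k$. If $a_j=0$ for $1\le j<2k$ and $|a_j|\le\epsilon(L/100)^j$ for $j\ge2k$, then $\mathrm{Adv}_D\le1/100$.*

*Proof.* Let $v,v'$ be independent uniform unit vectors. The identity $\mathbb E_Gh_j(v^TG)h_l(v'^TG)=\mathbb I\{j=l\}(v^Tv')^j$ gives
$$\mathrm{Adv}_D^2=\sum_{t=1}^D\mathbb E(v^Tv')^t\sum_{j_1+\dots+j_n=t}\ \prod_ia_{j_i}^2,$$
and $0\le\mathbb E(v^Tv')^t\le(t/p)^{t/2}$. A nonzero product has $m\le t/(2k)$ nonzero indices. There are at most $2^t$ compositions of $t$. Since $n\epsilon^2\ge t$,
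$$\binom nm\epsilon^{2m}\le e^t(n\epsilon^2/t)^m\le e^t(n\epsilon^2/t)^{t/(2k)}.$$
Therefore
$$\mathrm{Adv}_D^2\le\sum_{t=2k}^D\left(\frac{2e}{10^4}\right)^t\left(\frac{n\epsilon^2L^{4k}t^{k-1}}{p^k}\right)^{t/(2k)}\le10^{-4}.\qquad\square$$

**Lemma 7.6.** *Let $k\ge2$, $R\ge2k$ and $\epsilon(C_0R)^{2k-2}\le1$, where $C_0$ is a large constant. There is a law $\mathcal A=(1-\epsilon)\mathcal S+\epsilon\mathcal Q$, with $\mathcal S$ symmetric about $\mu=c\epsilon R/k$, such that $a_j=0$ for $1\le j<2k$ and $|a_j|\le\epsilon(CR)^j$ for $j\ge2k$.*

*Proof.* Note that $\mu\le1$. We match the moments of $N(-\mu,1)$ by a law whose symmetric part is centered at zero, and then translate by $\mu$.

Let $f$ be an odd polynomial of degree below $2k$, with $|f|\le1$ on $[-R,R]$. Bernstein's growth inequality gives $|f(z)|\le e^{2k|z|/R}$ for $z\in\mathbb C$. Cauchy's estimate on a circle of radius $R/(2k)$ then gives $|f'(x)|\le(2k/R)e^{1+|x|}$. Since $\mathbb Ef(G)=0$,
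$$|\mathbb Ef(G-\mu)|\le Ck\mu/R\le\epsilon.$$
By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-R,R]$, of total variation at most $\epsilon$, with $\int f\,d\nu=\mathbb Ef(G-\mu)$ for all odd $f$ of degree below $2k$. Replacing $\nu$ by its odd part, we may assume that it is odd.

Let $\phi_e$ be the density of $\frac12N(\mu,1)+\frac12N(-\mu,1)$. It is at least half the standard Gaussian density. For $f$ of degree at most $2k-2$, hypercontractivity gives $\|f(G)\|_{L^2}\le3^{2k-2}\|f(G)\|_{L^1}$. Expanding $f$ in the $h_j$, we obtain
$$\Big|\int f\,d|\nu|\Big|\le\epsilon\sup_{[-R,R]}|f|\le b\int|f|\phi_e,\qquad b=\epsilon(C_0R)^{2k-2}\le1.$$
By Hahn–Banach again, there is an even function $w$, with $|w|\le b$, such that $w\phi_e$ and $|\nu|$ have the same moments up to order $2k-2$.

The measure $(1-w)\phi_e+(|\nu|+\nu)$ is nonnegative and has the moments of $N(-\mu,1)$ of orders $0,\dots,2k-1$. Its first part is even and has mass at least $1-\epsilon$. Let $\mathcal A$ be its translate by $\mu$. For $j\ge2k$, the parts $\phi_e$, $w\phi_e$ and $|\nu|+\nu$ contribute at most $(2\mu)^j$, $Cb$ and $\epsilon(\sqrt e(R+2))^j$ to $|a_j|$. The middle bound is by Cauchy–Schwarz. Each of the three is at most $\epsilon(CR)^j$. $\square$

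### 7.2 Proofs of Main Theorems

*Proof of Proposition 3.1.* Write $s=\epsilon n$, $w_i=\sigma_i^2$, $t_i=v^Tx_i$ and $j=k+r$. We use two standard properties of pseudo-expectations.

First, for vectors $a,b$ of polynomials of degree at most $2$ in $\sigma$ and $B+1$ in $v$, and any matrix $W$,
$$\tilde{\mathbb E}\,\mathrm{Re}\langle a,b\rangle\le\big(\tilde{\mathbb E}\|a\|^2\,\tilde{\mathbb E}\|b\|^2\big)^{1/2},\qquad\tilde{\mathbb E}\,\mathrm{Re}\langle a,Wa\rangle\le\|W\|\,\tilde{\mathbb E}\|a\|^2.$$
Second, $0\le\tilde{\mathbb E}[w_if]\le\tilde{\mathbb E}f$ for every sum of squares $f(v)$ of degree at most $2B+2$, because $w_i^2=w_i$ under $\tilde{\mathbb E}$. This applies to any polynomial in $t_i$ of that degree which is nonnegative on $[-1,1]$. Indeed, by the Markov–Lukács theorem, such a polynomial has the form $a(t_i)^2+(1-t_i^2)b(t_i)^2$, and $1-t_i^2=\|v-t_ix_i\|^2$ modulo $\|v\|^2=1$.

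Let $\tilde{\mathbb E}$ attain $U$. It depends only on the $x_i$, and the completions $(g_i,g_i')$ are drawn afterwards. Multiply the inequality of Lemma 7.3 by $w_i$, sum over $i$, and take both expectations. With Lemma 7.2, this gives
$$\mathbb EU\le2s\lambda^2+K^j\lambda^{2-j}\,\mathbb ES+\frac{Cm_{k+1}}B,\qquad S=\tilde{\mathbb E}\sum_iw_iF(t_i).\tag{8}$$

To bound $S$, put $u_i=w_i(\mathrm{Re}\,T_i)^r$ and
$$V=\sum_iu_i\,x_i'\otimes C_i^{(q)}v^{\otimes B}.$$
Modulo $\|v\|^2=1$,
$$\langle v^{\otimes(B-q+1)},V\rangle=\binom Bq^{1/2}\sum_iu_i\,(v^Tx_i')\,T_i^q\,(1-|T_i|^2)^{B-q}.$$
By the definition of $F$ and the first property,
$$\mathbb ES\le\binom Bq^{-1/2}\mathbb E\big(\tilde{\mathbb E}\|V\|^2\big)^{1/2}.$$
Since the $u_i$ are real,
$$\|V\|^2=\langle u\otimes v^{\otimes B},A(u\otimes v^{\otimes B})\rangle+\sum_iu_i^2\|C_i^{(q)}v^{\otimes B}\|^2.$$
The first term has pseudo-expectation at most $\|A\|U_r$, where $U_r=\tilde{\mathbb E}\sum_iu_i^2$. Here $U_0\le s$. Also $\mathbb EU_1\le\mathbb EU+s/p$, because
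$$\mathbb E[(\mathrm{Re}\,T_i)^2\mid x_i]=\frac{t_i^2}4+\frac{1-t_i^2}{4(p-1)}.$$

For the second term, use the second property to drop $w_i$ and to replace $(\mathrm{Re}\,T_i)^2$ by $|T_i|^2$. By (7),
$$\binom Bq^{-1}|T_i|^{2r}\|C_i^{(q)}v^{\otimes B}\|^2=\binom B{j-1}^{-1}(1-|T_i|^2)^r\|C_i^{(j-1)}v^{\otimes B}\|^2.$$
Dropping the factor $(1-|T_i|^2)^r$ adds a sum of squares. The pseudo-expectation of $\sum_i\|C_i^{(j-1)}v^{\otimes B}\|^2$ is at most $\|\sum_i\mathbb I\{\mathsf N_i=j-1\}\|$. Since $\binom Bl\ge D^l$ for $l\le k$, Lemma 7.2 and Cauchy–Schwarz give
$$\mathbb ES\le\sqrt{a\,\mathbb EU_r}+\sqrt b,\qquad a=\frac C{D^q}\left(\sqrt{\frac{m_q}p}+\frac{m_q}p\right),\qquad b=\frac{Cm_{j-1}}{D^{j-1}}.$$

The definitions give $m_q\le(2k)^k(1+\xi)n\bar p^{-q}$ and $m_{j-1}\le(2k)^k(1+\xi\bar p^r)n\bar p^{1-j}$. Consequently,
$$\frac{p^ka}s\lesssim(2k)^k\frac{(1+\xi)(1+\sqrt y)}\epsilon,\qquad\frac{p^jb}{s^2}\lesssim(2k)^k\frac{(1+\xi\bar p^r)\,p}{n\epsilon^2}.$$
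Define $\lambda_1$ so that $p\lambda_1^2$ is a large constant times the sum of the second and third terms of (4). Then $a\le s\lambda_1^{2k}$ and $b\le s^2\lambda_1^{2j}$. Take $\lambda=K(\lambda_0\vee\lambda_1)$ in (8). For both values of $r$, we obtain
$$\mathbb EU\lesssim s\lambda^2+\sqrt{s\lambda^2\,\mathbb EU}+m_{k+1}/B.$$
Hence $\mathbb EU\lesssim s\lambda^2+m_{k+1}/B$. Since $m_{k+1}/B\lesssim\log\bar p+n\beta^k/p$, this is (4). $\square$

*Proof of Theorem 3.1.* We begin with three reductions.

First, we may assume $\bar p\ge(C\kappa)^2$, at the cost of a factor $O(\kappa)$. If this fails, append zero columns until $\bar p=\lceil(C\kappa)^2\rceil$. By Jensen's inequality, the expected certificate is at most its value with Gaussian columns appended. Since $L_*\le\bar p^{1/4}$, the rate $\mathcal R_D$ grows by a factor $O(\kappa)$.

Second, we may assume $p/n\le\epsilon$, since otherwise $\Phi_0$ on the original matrix suffices.

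Third, we may assume $\epsilon\ge\bar p^{1/4}\bar n^{-1/2}$. Raising $\epsilon$ to this value keeps it below $1/4$, gives a certificate that is valid at the original level, and leaves $\mathcal R_D\le2\sqrt{p/n}$. We keep the original $\kappa$ as an upper bound on $\log(1/\epsilon)$.

Put $L_0=\sqrt{p/n}/\epsilon$ and $L=2(L_*\vee L_0)$. Then $2\le L\le2\bar p^{1/4}$ and $\epsilon L\le2\mathcal R_D$. Let $k$ be the least integer with $\epsilon L^{2k}\ge1$, so that $k\le2\kappa$. If $k=1$, use $\Phi_0$. Otherwise, use (3) with this $k$.

Some $k'$ has $L_{k'}\le L$, and necessarily $k'\ge k$. The second term in the definition of $L_k$ increases with $k$, because $\bar n\epsilon^2\ge1$. Hence $L_k\le L$. Together with $\epsilon L^{2k-2}<1$, this gives
$$\frac{1+\sqrt y}\epsilon\le2L^{2k},\qquad y\le L^4\le16\bar p\wedge\epsilon^{-2}.$$
Considering the cases $\bar p\le\epsilon^{-4}$ and $\bar p>\epsilon^{-4}$, we get $\sqrt{y/\bar p}\,\log\bar p\lesssim\kappa$, and therefore $\xi\lesssim\kappa$.

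We now bound the terms of (4).

- The second term is $O(k\kappa L^2)$ by the last display.
- So is the third. We have $p/(n\epsilon^2)=L_0^2\le L^2$. If $r=1$, then $k\ge3$, and $L_0\bar p=\sqrt y\,\bar p^{(3-k)/2}/\epsilon\le2L^{2k}$.
- The fourth term equals $L_0\sqrt{p/n}\log\bar p\le L\sqrt{y/\bar p}\,\log\bar p\lesssim\kappa L$.
- The fifth term is at most $1$, because $2k/\bar p\le1/(4\sqrt{\bar p})\le L^{-2}$.

Thus $p\,\mathbb EU\lesssim\kappa^3L^2\epsilon n$.

Write the rows of $\mathbf G$ as $\|G_i\|x_i$. Use $\sigma_i=\sigma_i^3$, Cauchy–Schwarz and $0\le\tilde{\mathbb E}\sigma_i^2\le1$ to get
$$\Phi(\mathbf G)^2\le U\Big(2p\epsilon n+\sum_i(\|G_i\|^2-2p)_+\Big).$$
The bracket has expectation $O(p\epsilon n)$, since $\mathbb E(\|G\|^2-2p)_+\le4e^{-cp}$ and $p\ge(C\kappa)^2$. Hence $\mathbb E\Phi(\mathbf G)\lesssim\kappa^{3/2}\epsilon nL$. With the factor from the first reduction, this is the stated bound.

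Finally, the semi-definite program has size $n^{O(1)}\bar p^{O(kD)}$, and its variables are bounded by one. Since $\bar p^k=y\bar n\le\bar n/\epsilon^2\le\bar n^2$, this size is $n^{O(D)}$. $\square$

*Proof of Proposition 4.1.* Let $t=\log(C/\delta)$.

*Step 1: the certificate.* Both $f_i$ and $\hat f_i$ are convex, even and $m$-Lipschitz. By Gaussian concentration and a net argument, $m^C$ draws ensure that $|\hat f_i-f_i|\le1/m$ on $\{\|z\|\le6\sqrt p\}$, with conditional probability at least $1-e^{-m}$. We analyze the process that replaces $\hat f_i$ by $f_i$ whenever this fails. It differs from the algorithm with probability at most $me^{-m}$.

Put $V_0=\mathbb E\Psi(36\mathbf G)\le72$ and $V_i=f_i(z_i)$. The definition of $K_i$ gives $V_i\le72+3i/m$. In particular,
$$\Psi(\mathbf Z)=V_m\le75,\qquad\|\mathbf Z\|\le150\sqrt m.\tag{9}$$

We check inductively that $K_i$ has large Gaussian measure. We have $\mathbb Ef_i(36G)=V_{i-1}$. Convexity and evenness give
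$$0\le f_i(G)-f_i(0)\le\frac{f_i(36G)-f_i(0)}{36}.$$
By Markov's inequality, $\mathbb P(f_i(G)>V_{i-1})\le1/36$. Each of the two norm constraints also fails with probability at most $1/36$. Hence $\mathbb P(G\in K_i)\ge11/12$. Since $f_i(0)\le V_{i-1}$, the set $K_i$ also contains the ball of radius $m^{-2}$, as the ellipsoid method requires.

*Step 2: invertibility.* Apply Lemma 7.4 with $x=(X_i-\theta)/\tau+\Delta$. With conditional probability at least $1/8$, the observation is clean and $\|x\|_{M_i}\le1/24$. For every other value of $x$, part (ii) gives a bound of at least $-1/100$. Therefore
$$\mathbb E[\mathrm{tr}(M_iA_i)\mid\text{past}]\ge\tfrac1{32}-\tfrac1{100}\ge\tfrac1{50}.$$
We also have $\|A_i\|\le6\sqrt p\|G_i\|$ and $\mathrm{tr}(M_iA_i^2)\le18(\|G_i\|^2+p\|G_i\|_{M_i}^2)$. Let $\alpha=c_0/p$. The inequality $e^{-\alpha A}\preceq I-\alpha A+\alpha^2e^{\alpha\|A\|}A^2/2$ gives, for small $c_0$,
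$$\mathbb E[\mathrm{tr}(M_ie^{-\alpha A_i})\mid\text{past}]\le1-\alpha/50+C\alpha^2p\le e^{-3\alpha/200}.$$
By the Golden–Thompson inequality and the definition of $M_i$,
$$\mathbb E\,\mathrm{tr}\exp\Big(-\alpha\sum_iA_i\Big)\le pe^{-3\alpha m/200}.$$
So $\sum_iA_i\succeq(m/100)I$, except with probability $pe^{-\alpha m/200}\le e^{-t}$. On this event,
$$\frac{\|\eta'-\theta\|}\tau\le\frac{100}m\Big\|\sum_i(1-\Delta^TG_i)z_i\Big\|.\tag{10}$$

*Step 3: symmetry.* Let $I_i$ indicate that $X_i$ is clean. Put
$$a_i=\Delta^T(G_i+\Delta),\qquad\omega_i=e^{-a_i}\mathbb I\{|a_i|\le1\}\le3,\qquad e_i=\omega_i-1+\Delta^TG_i.$$
Then $1-\Delta^TG_i=I_i\omega_i+(1-I_i)\omega_i-e_i$. We bound the three contributions to (10).

Weighting by $\omega_i$ makes the density of $G_i+\Delta$ even. A clean $X_i-\theta$ is symmetric, and $\psi_i$ is odd and is fixed before $(X_i,G_i)$ is used. Hence $I_i\omega_ih(z_i)$ has conditional mean zero for every continuous odd function $h$. For a unit vector $u$, $b_i=u^Tz_i$ and $\pi_i=I_i\omega_i/3$, convexity gives
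$$e^{\lambda\pi_ib_i-\lambda^2b_i^2/2}\le\big(1-\pi_i+\pi_i\cosh(\lambda b_i)+\pi_i\sinh(\lambda b_i)\big)e^{-\lambda^2b_i^2/2}.$$
The right side has conditional mean at most one. With (9), this gives $\mathbb E\exp(\lambda\sum_i\pi_ib_i)\le e^{C\lambda^2m}$ for all $\lambda$. A union bound over a $1/2$-net of the sphere yields
$$\Big\|\sum_iI_i\omega_iz_i\Big\|\lesssim\sqrt{m(p+t)}$$
with probability at least $1-e^{-t}$.

With the same probability, there are at most $2\epsilon m+Ct$ outliers. Bound $\lfloor2\epsilon m\rfloor$ of them by the resilience, and the rest by (9). This gives
$$\Big\|\sum_i(1-I_i)\omega_iz_i\Big\|\lesssim\mathrm{Res}_{2\epsilon}(\mathbf Z)+\sqrt{mt}.$$

Finally, $|e_i|\le2(a_i^2\wedge|a_i|)+\|\Delta\|^2$, and
$$\mathbb E\exp(a_i^4\wedge a_i^2)\le1+\mathbb Ea_i^4e^{a_i^2}\le1+C\|\Delta\|^4.$$
Thus $\sum_ie_i^2\lesssim m\|\Delta\|^4+t$ with probability at least $1-e^{-t}$. By (9), $\|\sum_ie_iz_i\|\lesssim m\|\Delta\|^2+\sqrt{mt}$. Substituting the three bounds into (10) completes the proof. $\square$

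*Proof of Theorem 2.1.* Rescale so that $\rho=1$. Let $J=\lceil\log_2n\rceil$, and split half of the sample into $J+1$ batches of size $m\asymp n/\log n$. Let $\eta_0$ be the coordinatewise median of the first batch. Each tail of a clean coordinate beyond distance one from its center has probability at most $1/4$. By Hoeffding's inequality, $\|\eta_0-\theta\|\le\sqrt p$ with probability at least $1-\delta/3$.

Run Algorithm 1 with (6) on each of the other $J$ batches. Since $\mathrm{Res}_{2\epsilon}(\mathbf Z)\lesssim m\sqrt\epsilon$ by (9), each round to which Proposition 4.1 applies satisfies
$$\|\eta'-\theta\|\le C_1\tau(\|\Delta\|^2+d),\qquad d=\sqrt\epsilon+\sqrt{\frac{p+\log(n/\delta)}m},$$
with probability at least $1-\delta/(3J)$. Let $c_1=(1/48)\wedge(1/(4C_1))$. Our assumptions ensure $4C_1d\le c_1$.

To pass from $\eta_l$ to $\eta_{l+1}$, use $\tau=\tau_0\vee(2^{-l}\sqrt p/c_1)$. We claim that
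$$\|\eta_l-\theta\|\le d_l:=2^{-l}\sqrt p\vee4C_1\tau_0d.$$
If this holds for $l$, then $\|\Delta\|\le c_1$. Each of $C_1\tau\|\Delta\|^2$ and $C_1\tau d$ is then at most $d_l/4$, so the claim holds for $l+1$. By the assumption on $n$,
$$\|\eta_J-\theta\|^2\lesssim\epsilon+\frac{p\log^2(n/\delta)}n\lesssim\epsilon+\sqrt{\frac pn}\le\mathcal R_D.$$

Let $\hat\theta$ be the output of one more round on the second half of the sample, with $\eta=\eta_J$ and $\tau=\tau_0$. Now the batch size is $m\asymp n$. If $2\epsilon m<1$, then $\mathrm{Res}_{2\epsilon}(\mathbf Z)=0$. Otherwise, choose $j$ with $2\epsilon\le2^{-j}<4\epsilon$. By (6),
$$\mathrm{Res}_{2\epsilon}(\mathbf Z)\le\Phi_j(\mathbf Z)\le75j^2\phi_j\lesssim\kappa^5m\mathcal R_D,$$
because changing $n$ and $\epsilon$ by constant factors changes $\mathcal R_D$ by a constant factor. Proposition 4.1, with failure probability $\delta/3$, gives the stated error. The running time follows from Theorem 3.1. $\square$

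*Proof of Theorem 2.2.* Put $L=L_*$. Suppose first that $L\le C\kappa$. Take $\mathcal A=N(0,1)$ and $\mu=\epsilon$. The minimum of the densities of $N(0,1)$ and $N(2\mu,1)$ is symmetric about $\mu$ and has mass at least $1-\epsilon$. So $\mathcal A=(1-\epsilon)\mathcal S+\epsilon\mathcal Q$ with $\mathcal S$ symmetric about $\mu$, and $\mathrm{Adv}_D=0$.

Otherwise, let $k$ be the least integer with $\epsilon L^{2k}>1$. Then $k\le\kappa$, and $k\ge2$ because $L\le L_1=\epsilon^{-1/2}$. Since $\epsilon^{-1/(2k)}<L\le L_k$, we have $\epsilon^2L^{4k}\bar n\le\bar p^k$. Since $\epsilon L^{2k-2}\le1$, Lemma 7.6 applies with $R=cL$ and gives $\mu\ge c\epsilon L/\kappa$. For small $c$, Lemma 7.5 gives $\mathrm{Adv}_D\le1/100$.

In both cases, let $P_{\mu v}$ and $Q_v$ have laws $\mathcal S$ and $\mathcal Q$ along $v$, with an independent standard Gaussian component in $v^\perp$. The law $\mathcal A$ has mean zero and variance one, so $\mathcal S$ has variance at most $(1+\mu^2)/(1-\epsilon)\le4$. By Chebyshev's inequality, $P_{\mu v}\in\mathcal P(3)$. $\square$

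*Proof of Theorem 5.1.* We match three moments, following the approach of [DKS19]. Let $L=\epsilon^{-1/2}\wedge(\bar p^2/(\bar n\epsilon^2))^{1/8}$ and $R=cL$.

Let $Y$ take the values $0,-1,2$ with probabilities $1-\epsilon$, $\epsilon(1-a)$ and $\epsilon a$. Its third central moment is negative at $a=0$ and positive at $a=1/4$. Choose $a\in(0,1/4)$ at which it vanishes. Then $\epsilon/4\le-\mathbb EY\le\epsilon$.

Put $W=R(Y-\mathbb EY)$ and $\gamma=\mathbb EW^2\le2\epsilon R^2\le1/2$. Let $\mathcal A$ be the law of $W+\sqrt{1-\gamma}\,G$. It is an $\epsilon$-contamination of $N(\mu,1-\gamma)$, with $\mu=-R\,\mathbb EY\ge c\epsilon L/4$, and it satisfies $a_1=a_2=a_3=0$. For $j\ge4$,
$$|a_j|=\frac{|\mathbb E(W+\mathrm i\sqrt\gamma\,G)^j|}{\sqrt{j!}}\le\frac{2^j\big(\mathbb E|W|^j+(\gamma j)^{j/2}\big)}{\sqrt{j!}}\le\epsilon(CR)^j.$$
For small $c$, Lemma 7.5 with $k=2$ completes the proof. $\square$

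## References

- [AK16] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM*, 2016.
- [AW02] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 2002.
- [BGL17] V. Bhattiprolu, V. Guruswami and E. Lee. Sum-of-squares certificates for maxima of random tensors on the sphere. *RANDOM*, 2017.
- [Buc01] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, 2001.
- [BvH16] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
- [CGR18] M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.
- [DHPT24a] I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.
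- [DHPT24b] I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel. SoS certificates for sparse singular values and their applications. arXiv:2412.21203.
- [DKK+17] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Being robust (in high dimensions) can be practical. *ICML*, 2017.
- [DKK+22] I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia and T. Pittas. Robust sparse mean estimation via sum of squares. *COLT*, 2022.
- [DKPP23] I. Diakonikolas, D. Kane, A. Pensia and T. Pittas. Near-optimal algorithms for Gaussians with Huber contamination. arXiv:2312.01547.
- [DKS17] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- [DKS19] I. Diakonikolas, W. Kong and A. Stewart. Efficient algorithms and lower bounds for robust linear regression. *SODA*, 2019.
- [ES18] R. Eldan and M. Singh. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures Algorithms*, 2018.
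- [GHR24] V. Guruswami, J.-T. Hsieh and P. Raghavendra. Certifying Euclidean sections and finding planted sparse vectors beyond the $\sqrt n$ dimension threshold. *FOCS*, 2024.
- [GLYZ19] C. Gao, J. Liu, Y. Yao and W. Zhu. Robust estimation and generative adversarial nets. *ICLR*, 2019; arXiv:1810.02030.
- [Has20] M. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum*, 2020.
- [HL18] S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.
- [JV26] H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
- [KSS18] P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.
- [KWB19] D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
- [MW21] C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
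- [NST23] G. Novikov, D. Steurer and S. Tiegel. Robust mean estimation without moments for symmetric distributions. arXiv:2302.10844.
- [RSS12] A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. *NeurIPS*, 2012.
- [SCV18] J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- [WEM19] A. Wein, A. El Alaoui and C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.
- [ZJS20] B. Zhu, J. Jiao and J. Steinhardt. When does the Tukey median work? arXiv:2001.07805.
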